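\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newtheorem{example}{\sc Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{The number of budgets needed for an approximate test\\ of random utility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many budgets must be examined jointly to test a random utility model (RUM) on cross-sectional demand. There are $n$ commodities and $J$ linear budgets, with no demand on their intersections. We give explicit inequalities, necessary for a RUM, each of which involves $O(n\eps^{-2}\log^5(3/\eps))$ budgets, however large $J$ is. If they hold, the data are reproduced exactly by a population whose members obey the strong axiom after deleting, on average, at most $\eps J^2$ revealed preference comparisons. For small $\eps$ and $n\geq\eps^{-2}$, this number of budgets is optimal up to the logarithm, even if all the inequalities of Koida and Shirai (2024) are imposed as well. If comparisons are weighted by the money at stake and each normalized price varies by a bounded factor, then $n$ can be replaced by $\log n$. For fixed $\eps$, this gives an approximate test whose sample size and linear program are polynomial in $n$ and independent of $J$. For small $\eps$ and large $n$, the degree of the polynomial is optimal up to a power of $\log(1/\eps)$.
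\end{abstract}

\section{Introduction}

Kitamura and Stoye (2018) (henceforth, KS), building on McFadden and Richter (1990), reduced the nonparametric test of a random utility model (RUM) to the question of whether a vector of choice probabilities lies in a polytope. The main obstacle to using this test is the number $J$ of budgets. KS work with short blocks of consecutive years, and Smeulders, Cherchye and De Rock (2021) lengthen the blocks by column generation. The recent network formulation of Chang, Saito and Zhu (2026) is exact, but has up to $2^J$ nodes. With two commodities the obstacle disappears, since it suffices to examine budgets in pairs (Hoderlein and Stoye, 2015).

Koida and Shirai (2024) sought a counterpart of that result for any number of commodities. They attach one inequality to each subfamily of budgets, and state that the resulting system $\Xi\pi\geq\mathbf 1$ characterizes RUMs, locates the subfamilies where rationality fails, and gives the maximal share of rational consumers. Their inequalities are necessary, but they are not sufficient, even on the three budgets of their own three-commodity example (see Section 3.2). Their questions therefore remain. In which subfamilies does a failure of rationality show up, and how much of its extent can be read from them?

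This paper answers these questions up to a tolerance. We measure a consumer's inconsistency by the least number of revealed preference comparisons whose deletion restores the strong axiom, divided by $J^2$. The index of a demand system is the least average inconsistency among the populations that reproduce it \emph{exactly}. It is zero if and only if the system is consistent with a RUM. As in Koida and Shirai, intersections of budgets are assumed to carry no demand. Our main result is that, with $n$ commodities, an index above $\eps$ is always exposed by an explicit inequality on
\[
O\big(n\,\eps^{-2}\log^5(3/\eps)\big)
\]
budgets, for all $J$ and all prices (Theorem \ref{main}). A random subfamily of that size estimates the index with expected error at most $\eps$ (Theorem \ref{sample}). Conversely, for small $\eps$ and $n\geq\eps^{-2}$, there are systems with index above $\eps$ that satisfy $\Xi\pi\geq\mathbf 1$ and in which \emph{every} subfamily of $cn\eps^{-2}$ budgets is exactly rationalizable, where $c>0$ is a constant. The exponent $2$ cannot be lowered for all $n$ even if constants may depend on $n$ (Theorem \ref{lower}).

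The lower bounds measure what is lost by not following individuals over time. For a single consumer, cycles of length about $5\eps^{-1/2}$ suffice, with any number of commodities (Fox, Keevash and Sudakov, 2010, Corollary 1.3). Moreover, long cycles play no part in our examples. The inconsistency that they force consists of violations of the weak axiom, each of which involves only two budgets.

The dependence on $n$ changes when each comparison is weighted by the money at stake. If every normalized price varies across budgets by a bounded factor, then $\log n$ takes the place of $n$, and this is again necessary for small $\eps$ and large $n$. As a consequence, RUMs can be distinguished from systems with money index above $\eps$ using $n^{O(\eps^{-2})}$ households and one linear program of size $n^{O(\eps^{-2}\log^5(3/\eps))}$, whatever $J$ is. For small $\eps$ and $n\geq\eps^{-4}$, every such test needs $n^{c\eps^{-2}}$ households in the worst case (Theorem \ref{test}).

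Technically, the upper bounds combine linear programming duality with a sampling lemma of the kind known for dense constraint satisfaction problems. Such lemmas go back to Goldreich, Goldwasser and Ron (1998) and Alon et al.\ (2003). Barak et al.\ (2011) and Carenini and Seth (2026) obtain a logarithmic dependence on the alphabet size. The rate $\eps^{-2}$ for Max-Cut is due to Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026), and we claim no novelty for that rate. We prove the version needed here, in which variables carry ranks and a Gaussian width replaces the alphabet size. The width is what gives both $n$ and $\log n$ with the same power of $\eps$. The lower bounds require a separate construction, because every small subfamily must be rationalized with its marginals matched exactly. To our knowledge, no bounds of either kind were available for RUMs on linear budgets.

Our tolerance is an average over pairs of budgets. We do not claim that a system with a small index is close to an exactly rationalizable one, and our constants are not designed for direct use.

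Section 2 describes the setting. Section 3 gives the approximate characterization, an example and the proofs. Section 4 contains the lower bounds and the implications for testing, and Section 5 concludes. The sampling lemma is proved in the Appendix.

\section{Rationalizability and its approximation}

There are $n\geq2$ commodities and $J$ budgets $B_j=\{y\in\R^n_+:p_j\cdot y=1\}$, with distinct price vectors $p_j\in\R^n_{++}$. A \emph{stochastic demand system} is a profile $P=(P_1,\dots,P_J)$, where $P_j$ is a probability measure on $B_j$. Throughout, $P_j(B_l)=0$ for $l\neq j$. The system is \emph{rationalizable} if there is a distribution of increasing utility functions whose maximizer on $B_j$ has law $P_j$ for every $j$. A subfamily $\cJ\subset\{1,\dots,J\}$ is rationalizable if $(P_j)_{j\in\cJ}$ is.

A \emph{consumer} is a profile $\by=(y_1,\dots,y_J)$ with $y_j\in B_j$. She reveals $y_l$ preferred to $y_j$ if $p_l\cdot y_j<1$, and she obeys the \emph{strong axiom} (SARP) if this relation has no cycle. A \emph{population} for $P$ is a distribution of consumers with marginals $P_1,\dots,P_J$. We use Theorem 3.1 of KS in the following form.

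\setcounter{theorem}{-1}
\begin{theorem}\label{ks}
$P$ is rationalizable if and only if some population for $P$ obeys SARP with probability one.
\end{theorem}

After intersections are removed, the signs of $p_l\cdot y-1$ for $l\neq j$ divide $B_j$ into \emph{patches} $B_{ji}$. Let $\pi$ be the vector with entries $\pi_{ji}=P_j(B_{ji})$. Following Koida and Shirai, call $B_{ji}$ \emph{undominated in} $\cJ$ if $j\in\cJ$ and $p_l\cdot y>1$ on $B_{ji}$ for all $l\in\cJ\setminus\{j\}$. Let $\xi^{\cJ}$ be the indicator vector of these patches. The system $\Xi\pi\geq\mathbf1$ consists of the inequalities $\xi^{\cJ}\cdot\pi\geq1$ for $|\cJ|\geq2$. Each holds whenever $\cJ$ is rationalizable, since an acyclic relation has a maximal element.

Suppose that a consumer ranks the bundle $y$ above her choice on $B_l$. We charge one of two losses for this:
\[
e_l(y)=\mathbf 1(p_l\cdot y<1)\quad\text{(\emph{swaps loss})},\qquad
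e_l(y)=(1-p_l\cdot y)_+\quad\text{(\emph{money loss})}.
\]
Both lie in $[0,1]$ and vanish on $B_l$. Let $g$ be a probability vector of weights on the budgets.

\begin{definition}
The indices of a consumer $\by$ and of a system $P$ are
\[
\iota_g(\by)=\min_{\rhd}\sum_{j\rhd l}g_jg_l\,e_l(y_j),\qquad V_g(P)=\min\E\,\iota_g(\by).
\]
The first minimum is over linear orders $\rhd$ of the budgets, and the second is over populations for $P$. For $\eta\in(0,1]$, let $V^\eta_g(P)=\min\E\min\{\iota_g(\by),\eta\}$, so that $V^1_g=V_g$. The subscript is omitted when $g_j=1/J$ for all $j$.
\end{definition}

The individual indices are versions of the swaps index of Apesteguia and Ballester (2015) and the minimum cost index of Dean and Martin (2016), applied to chosen bundles and normalized per pair of budgets. The minima are attained, because $\iota_g$ is lower semicontinuous and the set of populations is weakly compact. By Theorem \ref{ks}, $V(P)=0$ if and only if $P$ is rationalizable. We shall often use the bound
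\begin{equation}\label{lip}
|\iota_g(\by)-\iota_g(\by')|\leq\sum_jg_j\sum_lg_l\,|e_l(y_j)-e_l(y'_j)|.
\end{equation}
In particular, changing the choice on $B_j$ changes $\iota_g$ by at most $g_j$.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{An approximate characterization}

\subsection{Characterization by small subfamilies}

We first extend the rows of $\Xi$. For a vector $\xi$ indexed by patches, set $b(\xi,\emptyset)=0$ and
\[
b(\xi,\cJ)=\min\big\{\xi_{ji}+b(\xi,\cJ\setminus\{j\}):\ B_{ji}\text{ is undominated in }\cJ\big\}.
\]
An undominated patch always exists: take the last patch of $\cJ$ met by a generic ray from the origin. A selection of one patch from each budget of $\cJ$ is acyclic exactly when it can be exhausted by repeatedly removing an undominated patch. Hence $b(\xi,\cJ)$ is the least total of $\xi$ over such acyclic selections.

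\begin{definition}
The inequalities of level $k$ are $\xi\cdot\pi\geq b(\xi,\cJ)$, where $|\cJ|\leq k$, the entries of $\xi$ lie in $\{0,1,\dots,k^2\}$, and $\xi_{ji}=0$ for $j\notin\cJ$.
\end{definition}

These are finitely many instances of the axiom of McFadden and Richter (1990). Each holds whenever its subfamily is rationalizable. The rows of $\Xi$ correspond to $\xi=\xi^{\cJ}$, for which $b=1$. For $d\geq1$ and $\eps\in(0,1)$, put
\[
k(d,\eps)=\big\lceil C_0\,d\,\eps^{-2}\log^5(3/\eps)\big\rceil,
\]
where $C_0\geq16$ is an absolute constant fixed in the Appendix.

\begin{theorem}\label{main}
A rationalizable system satisfies the inequalities of every level. Conversely, if $\pi$ satisfies the inequalities of level $k(n,\eps)$, then $V_g(P)\leq\eps$ for either loss and every $g$.
\end{theorem}

The subfamilies need not be searched. Draw $k$ budgets independently from $g$, and let $\hat g$ be their empirical distribution. Then $V_{\hat g}(P)$ depends only on the budgets drawn. Write
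\[
\kappa=\max_{i,j,l}\,p_{ji}/p_{li}
\]
for the largest factor by which a price varies, and $I_+$ for the number of patches with positive probability.

\begin{theorem}\label{sample}
Consider any of the following cases:
\begin{enumerate}
\item[(i)] either loss, and $d=n$;
\item[(ii)] the swaps loss, and $d=\log(3I_+)$;
\item[(iii)] the money loss, and $d=\kappa^2\log(2n)$.
\end{enumerate}
Then, for every $g$, every $\eta\in(0,1]$ and every $k\geq k(d,\eps)$,
\[
\E\,\big|V^\eta_{\hat g}(P)-V^\eta_g(P)\big|\leq\eps .
\]
In particular, $V_g(P)\leq\eps$ if every subfamily of at most $k(d,\eps)$ budgets is rationalizable.
\end{theorem}

The parameter $\eta$ allows us to treat the share of rational consumers. Let $R(\cJ)$ be the largest share obeying SARP on $\cJ$ in any population for $P$. For $\eta\geq0$, let $R_\eta$ be the largest share with $\iota(\by)\leq\eta$. Thus $R_0$ is the maximal weight on rational types studied by Koida and Shirai.

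\begin{proposition}\label{share}
In each case of Theorem \ref{sample}, and for every $\eta\in(0,1]$,
\[
R_0\ \leq\ \min_{|\cJ|\leq k(d,\eps)}R(\cJ)\ \leq\ R_\eta+\eps/\eta .
\]
\end{proposition}

Some tolerance is unavoidable in these statements. With three commodities, even a single consumer's shortest cycle can be arbitrarily long (Shafer, 1977).

\subsection{A numerical example}

The following example shows why the rows of $\Xi$ have to be extended.

\begin{example}
Take the budgets in Example 4 of Koida and Shirai:
\[
p_1=(\tfrac12,\tfrac14,\tfrac14),\qquad p_2=(\tfrac14,\tfrac12,\tfrac14),\qquad p_3=(\tfrac14,\tfrac14,\tfrac12).
\]
On $B_1$, call $(2,0,0)$ the low bundle and $(0,2,2)$ the high bundle. Define these bundles symmetrically on $B_2$ and $B_3$, and give each probability $1/2$. At the other two budgets, a low bundle costs $1/2$ and a high bundle costs $3/2$. Thus $\xi^{\cJ}\cdot\pi=|\cJ|/2$ for $|\cJ|\geq2$, and $\Xi\pi\geq\mathbf1$.

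Any two low choices form a cycle, while the average number of low choices is $3/2$. So the system is not rationalizable. It violates the level $3$ inequality which says that, on average, at least two of a consumer's choices are unaffordable at some other budget.

A consumer with $h$ low choices has swaps index $\binom h2/9\geq(h-1)/9$. Mixing equally the six consumers with $h\in\{1,2\}$ shows that $V(P)=1/18$. Also, $R_0+3(1-R_0)\geq3/2$, and mixing equally the four consumers with $h\in\{1,3\}$ shows that $R_0=3/4$. The formula of Koida and Shirai gives $1$.
\end{example}

\noindent{\sc Remark 1.} The example contradicts Theorems 1 and 2 of Koida and Shirai. Their computation of the Chv\'atal closure leaves out the nonnegativity constraints. Adding the three pairwise rows, halving, and rounding up both the coefficients and the right side gives the missing inequality. In Bayesian network learning, the rows of $\Xi$ are the cluster inequalities of Jaakkola et al.\ (2010), and the missing one is a $2$-cluster inequality of Cussens (2011).

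\subsection{Sampling of budgets and the proofs}

We use three standard facts, for which see Ledoux and Talagrand (1991, Section 3.3) and Vershynin (2018, Chapters 7 and 8). Here $\gamma$ is a standard Gaussian vector and $A\subset\R^q$ is bounded.
\begin{enumerate}
\item[(F1)] (Sudakov's inequality and its dual.) Let $\|v\|_A=\sup_{a\in A}|a\cdot v|$ and $W=\E\|\gamma\|_A$. The convex hull of $A$ can be covered by $\exp(CW^2/t^2)$ Euclidean balls of radius $t$. The Euclidean unit ball can be covered by as many $\|\cdot\|_A$-balls of radius $t$.
\item[(F2)] (Dudley's inequality, truncated.) Suppose that the elements of $A$ have norm at most $t_1$ and that $A$ is covered by $N(t)$ balls of radius $t$. For $0\leq t_0\leq t_1$,
\[
\E\|\gamma\|_A\leq C\Big(t_0\sqrt q+\int_{t_0}^{t_1}\sqrt{\log 2N(t)}\,dt\Big).
\]
The same holds with independent random signs in place of $\gamma$.
\item[(F3)] For any probability measure $\rho$ on $\R^n$ and $t\leq1$, the indicators of half spaces can be covered by $(2/t)^{Cn}$ balls of radius $t$ in $L_2(\rho)$. For $M$ independent draws from $\rho$, the expected supremum over half spaces of the gap between frequency and probability is at most $C\sqrt{n/M}$.
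\end{enumerate}

The geometry of budgets enters only through the next lemma. Let $Y=\bigcup_jB_j$ in cases (i) and (iii). In case (ii), let $Y$ be the union of the patches with positive probability.

\begin{lemma}\label{width}
For every probability vector $\rho$ on the budgets,
\[
\E\sup_{y\in Y}\Big|\sum_l\sqrt{\rho_l}\,\gamma_l\,e_l(y)\Big|\leq C\sqrt d .
\]
\end{lemma}

\begin{proof}
As a function of $p_l$, the swaps loss is the indicator of a half space. So (i) follows for this loss from (F3) and (F2). The money loss equals $\int_0^1\mathbf1(p_l\cdot y<t)\,dt$, an average of such indicators, and obeys the same bound. In case (ii), we have a maximum of at most $2I_+$ centered Gaussian variables with variances at most one.

In case (iii), let $G_y$ denote the sum in the statement. Comparing with a fixed $y_0$ and using symmetry gives $\E\sup|G_y|\leq1+2\,\E\sup G_y$. Since $t\mapsto(1-t)_+$ is $1$-Lipschitz, the Sudakov--Fernique comparison gives
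\[
\E\sup_{y\in Y}G_y\leq\E\sup_{y\in Y}\sum_l\sqrt{\rho_l}\,\gamma_l\,p_l\cdot y
=\E\sup_{y\in Y}\sum_{i=1}^n\bar p_iy_i\sum_l\sqrt{\rho_l}\,\gamma_l\frac{p_{li}}{\bar p_i},
\]
where $\bar p_i=\max_lp_{li}$. The inner sums have variances at most one, and $\bar p\cdot y\leq\kappa$ on $Y$. Hence the right side is at most $\kappa\sqrt{2\log(2n)}$.
\end{proof}

For the next two lemmas, suppose that each $P_j$ is carried by a finite set $Y_j\subset Y\cap B_j$. A \emph{score} is a profile $f$ of functions $f_j:Y_j\to[0,1]$ with $\min f_j=0$. Write $P_jf_j=\int f_j\,dP_j$ and
\[
m_g(f)=\min_{\by\in\prod_jY_j}\Big\{\iota_g(\by)+\sum_jg_jf_j(y_j)\Big\}.
\]

\begin{lemma}\label{dual}
$V_g^\eta(P)=\max_f\big[\min\{m_g(f),\eta\}-\sum_jg_jP_jf_j\big]$, where $f$ ranges over scores.
\end{lemma}

\begin{proof}
Budgets of weight zero can be ignored. By linear programming duality, $V^\eta_g(P)$ is the maximum, over real functions $f_j$, of
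\[
\min_{\by}\Big\{\min\{\iota_g(\by),\eta\}+\sum_jg_jf_j(y_j)\Big\}-\sum_jg_jP_jf_j .
\]
Adding constants, we may take $\min f_j=0$. The first term then equals $\min\{m_g(f),\eta\}$. Now replace each $f_j$ by $\min\{f_j,1\}$. This does not raise $P_jf_j$. Nor does it lower $m_g(f)$: by (\ref{lip}), a choice with $f_j(y_j)>1$ can be exchanged for a zero of $f_j$ while raising $\iota_g$ by at most $g_j$.
\end{proof}

A score thus certifies a lower bound on the index. The danger in sampling is that a consumer who faces only the sampled budgets can adapt her choices and her ranking to them. The following lemma, proved in the Appendix, limits her gain.

\begin{lemma}\label{key}
For every score $f$ and every $k\geq k(d,\eps)$, we have $\E\big(m_g(f)-m_{\hat g}(f)\big)_+\leq\eps/2$.
\end{lemma}

\subsubsection*{Proof of Theorem \ref{main}}

Only the converse remains. The money loss is at most the swaps loss, so it suffices to treat the latter. Since it depends only on patches, we may let $Y_j$ contain one point of each patch of $B_j$, carrying the probability of that patch. Let $k=k(n,\eps)$, and let $f$ be optimal in Lemma \ref{dual} for $\eta=1$. By Lemma \ref{key} and $\E\hat g=g$, some sample satisfies
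\[
m_{\hat g}(f)-\sum_j\hat g_jP_jf_j\geq V_g(P)-\eps/2 .
\]
Let $\cJ$ be the support of $\hat g$, and put $\xi_{ji}=k\hat g_j\lceil kf_{ji}\rceil$, where $f_{ji}$ is the score of $B_{ji}$. This defines an inequality of level $k$. An acyclic selection on $\cJ$ has $\iota_{\hat g}=0$, so $b(\xi,\cJ)\geq k^2m_{\hat g}(f)$. Also, $\xi\cdot\pi\leq k^2\sum_j\hat g_jP_jf_j+k$. Therefore
\[
0\geq k^{-2}\big(b(\xi,\cJ)-\xi\cdot\pi\big)\geq V_g(P)-\eps/2-1/k,
\]
and $V_g(P)\leq\eps$. \qed

\subsubsection*{Proof of Theorem \ref{sample}}

Partition each $Y\cap B_j$ into finitely many cells on which every $e_l$ varies by at most $\tau$, and move the mass of each cell to one of its points. By (\ref{lip}), this changes the index by at most $\tau$, for all weights. Letting $\tau\to0$, we may assume finite supports.

Let $f$ be optimal in Lemma \ref{dual} for $g$. Using the same score for $\hat g$ gives
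\[
V^\eta_g(P)-V^\eta_{\hat g}(P)\leq\big(m_g(f)-m_{\hat g}(f)\big)_++\Big|\sum_j(\hat g_j-g_j)P_jf_j\Big| .
\]
The right side has expectation at most $\eps/2+1/(2\sqrt k)$.

For the other direction, take an optimal population for $g$, and give each consumer her optimal order $\rhd$ for $g$. For a fixed consumer, the sum $\sum_{j\rhd l}\hat g_j\hat g_le_l(y_j)$ is at least $\iota_{\hat g}(\by)$ and has mean $(1-1/k)\iota_g(\by)$. Changing one draw changes it by at most $2/k$, so its variance is at most $2/k$ by the Efron--Stein inequality. Averaging over consumers gives $\E(V^\eta_{\hat g}(P)-V^\eta_g(P))_+\leq\sqrt{2/k}$. Since $k\geq16\eps^{-2}$, the two bounds add up to at most $\eps$.

Finally, $V_{\hat g}(P)=0$ whenever the sampled subfamily is rationalizable. \qed

\subsubsection*{Proof of Proposition \ref{share}}

The first inequality is immediate. For the second, note that $V^\eta(P)\geq\eta(1-R_\eta)$, whereas $V^\eta_{\hat g}(P)\leq\eta(1-R(\cJ))$ when $\cJ$ is the support of $\hat g$. Apply Theorem \ref{sample} with equal weights and divide by $\eta$. \qed

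\section{Optimality and its implication}

\subsection{The numbers of budgets and of households}

The next theorem shows that the bounds above are nearly optimal. It concerns all restrictions that can be derived from small subfamilies, and so it applies to any choice of inequalities on them.

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0>0$ with the following property. In each case below, there is a system with $n$ commodities and $\kappa\leq12$ such that $\Xi\pi\geq\mathbf1$, every subfamily of at most $k$ budgets is rationalizable, and $V(P)>\eps$.
\begin{enumerate}
\item[(a)] The swaps loss, $\eps\leq\eps_0$, $n\geq\eps^{-2}$, and $k=c\,n\,\eps^{-2}$.
\item[(b)] The money loss, $\eps\leq\eps_0$, $\log n\geq\eps^{-2}$, and $k=c\,\eps^{-2}\log n$.
\item[(c)] The swaps loss and $k=\eps^{-2+\delta}$, for any $\delta\in(0,1)$, provided that $n\geq n(\delta)$ and $\eps\leq\eps(\delta)$. The two thresholds depend only on $\delta$.
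\end{enumerate}
\end{theorem}

So far $P$ has been treated as known. Suppose now that prices are known, but demand is observed only through independent households, each seen on one budget.

\begin{theorem}\label{test}
(a) In each case of Theorem \ref{sample}, draw $k=k(d,\eps)$ budgets from $g$. Observe $N=\lceil\exp(Cd\eps^{-2})\rceil$ households on each budget drawn, for a large enough absolute constant $C$, and let $\hat P$ be their empirical distributions. Then
\[
\E\,|V_{\hat g}(\hat P)-V_g(P)|\leq2\eps,
\]
and $V_{\hat g}(\hat P)$ is the value of a linear program with at most $2^kkN$ nonnegative variables and $2^k+kN$ equations.

(b) For $\eps\leq\eps_0$ and $n\geq\eps^{-4}$, there are budgets with $\kappa\leq12$ on which the following holds for the money loss. No test using at most $n^{c\eps^{-2}}$ households distinguishes all rationalizable systems from all systems with $V(P)>\eps$ with both error probabilities at most $1/3$. This remains true if the test selects budgets adaptively.
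\end{theorem}

To obtain a test with error probabilities at most $1/3$, apply (a) with $\eps/12$ and reject when the estimate exceeds $\eps/2$. For the money loss and bounded $\kappa$, it uses $n^{O(\eps^{-2})}$ households, which matches (b). Its linear program has size $n^{O(\eps^{-2}\log^5(3/\eps))}$. For the swaps loss and fixed $\eps$, case (ii) gives a program of size polynomial in the number of nonzero entries of $\pi$, with no restriction on prices or on $n$.

\subsection{A family of examples}

All the lower bounds come from one construction. Let $U$ be a set with $M$ elements. A \emph{signal} of dimension $m$ consists of vectors $v_u\in[-\frac12,\frac12]^m$ for $u\in U$, and a random vector $x\in\R^m$ with finitely many values, such that $\|x\|_1=1$ and $v_u\cdot x\neq0$ for all $u$. It determines the random sets
\[
X=\{u:v_u\cdot x>0\},\qquad X_\omega=\{u:v_u\cdot x>-\omega\}\quad(0<\omega\leq\tfrac12).
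\]
Take two signals, with sets $X$ and $X'$, and a number $\theta\in(0,\frac12]$. A \emph{coupling} is a joint distribution of their two random vectors with the given marginals. Call $K\subset U$ \emph{feasible} if some coupling satisfies $\Pr(u\in X\cap X')\geq\theta$ for all $u\in K$.

\begin{lemma}\label{gadget}
Suppose that both signals have dimension at most $m$, and let $n\geq4m+4$. There is a system with $\kappa\leq12$, having one budget for each $u\in U$ and $2M$ further budgets, with the following properties.
\begin{enumerate}
\item[(i)] A subfamily $\cJ$ is rationalizable if $\cJ\cap U$ is feasible. If all singletons are feasible, then $\Xi\pi\geq\mathbf1$.
\item[(ii)] With maxima taken over couplings,
\begin{align*}
V(P)&\geq\tfrac19\big(\theta-\max\E|X\cap X'|/M\big)&&\text{for the swaps loss},\\
V(P)&\geq\tfrac\omega9\big(\theta-\max\E|X_\omega\cap X'_\omega|/M\big)&&\text{for the money loss}.
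\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Pad the signals with zeros to dimension $m$. Choose distinct $t_u\in[1,2]$. Choose $1<s_1<\dots<s_M$ with $s_M-1$ smaller than all values of $|v_u\cdot x|$ and $|v'_u\cdot x'|$, so that $s_M<3/2$. There are four blocks of commodities, of sizes $2m,2m,2,2$, with the following prices. A scalar entry applies to the whole block.
\[
\begin{array}{c|cccc}
\text{budget}&\text{first}&\text{second}&\text{low}&\text{high}\\\hline
u\in U&(1+v_u,1-v_u)&(1+v'_u,1-v'_u)&(t_u,1/t_u)&(t_u,1/t_u)\\
A_i\ (i\leq M)&s_i&2s_i&s_i/4&2s_i\\
A'_i\ (i\leq M)&2s_i&s_i&s_i/4&2s_i
\end{array}
\]
Any other commodity has price one and is never bought. All prices lie in $[1/4,3]$.

Demand on $A_i$ is $(x_+,x_-)/s_i$ in the first block, where $x_+$ and $x_-$ are the positive and negative parts of $x$. Demand on $A'_i$ is $(x'_+,x'_-)/s_i$ in the second block. Demand on $u$ is $(1/(2t_u),t_u/2)$, placed in the low block with probability $\theta$ and in the high block otherwise. The costs at other budgets are as follows.
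\begin{itemize}
\item Either bundle of $u$ costs $(t_u/t_{u'}+t_{u'}/t_u)/2>1$ at $u'\neq u$. At every $A_i$ and $A'_i$, the low bundle costs less than $1/2$ and the high bundle costs at least $2$.
\item The bundle of $A_i$ costs $s_{i'}/s_i$ at $A_{i'}$, and more than one at every $A'_{i'}$. At $u$ it costs $(1+v_u\cdot x)/s_i$. This exceeds one if $u\in X$, is below one if $u\notin X$, and is below $1-\omega$ if $u\notin X_\omega$. The symmetric statements hold for $A'_i$.
\end{itemize}
In particular, no demand lies on an intersection.

(i) Take a coupling for the feasible set $K=\cJ\cap U$. Use the same $x$ on all $A_i$ and the same $x'$ on all $A'_i$. On $u\in K$, choose the low bundle only when $u\in X\cap X'$, randomizing so that its probability is exactly $\theta$. Rank first the budgets in $K$ with a high choice, then $A_1,\dots,A_M,A'_1,\dots,A'_M$, and last the budgets in $K$ with a low choice. Every revealed preference agrees with this order, so $\cJ$ is rationalizable.

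If $\cJ$ contains two elements of $U$, their high bundles alone give $\xi^{\cJ}\cdot\pi\geq2(1-\theta)\geq1$. Every other subfamily is rationalizable when singletons are feasible.

(ii) Fix a population and an index $i$. The choices on $A_i$ and $A'_i$ define a coupling. Each $u\notin X\cap X'$ with a low choice forms a cycle of length two with $A_i$ or $A'_i$. The expected number of such $u$ is at least $\theta M-\E|X\cap X'|$. Different pairs $(i,u)$ give different pairs of budgets, and every order incurs a swaps loss on each of them. Summing over $i$ and dividing by $J^2=9M^2$ gives the first bound. If $u\notin X_\omega\cap X'_\omega$, the cycle can be chosen with both money losses at least $\omega$, which gives the second.
\end{proof}

\subsection{The proofs of Theorems \ref{lower} and \ref{test}}

\subsubsection*{Proof of Theorem \ref{lower}(a) and (b)}

Each signal will be a uniform string of signs. The product of the two strings can then have any distribution, and none of it is visible in the data. We use this freedom to fit an arbitrary small subfamily.

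Let $\Delta=\lfloor(100\eps)^{-2}\rfloor$, and take $\eps_0$ so small that $\Delta\geq16\cdot10^6$. Marcus, Spielman and Srivastava (2015, Section 5) prove the following by repeated $2$-lifts of the complete bipartite graph. For every $D=2^i\Delta$ with $i\geq1$, there is a simple $\Delta$-regular bipartite graph on $D$ vertices whose second largest eigenvalue is at most $2\sqrt\Delta$. Moreover, its edges have signs $\sigma_{ab}$ for which every eigenvalue of the signed adjacency matrix is at most $2\sqrt\Delta$.

Write each edge as $ab$, with $a$ on the left side. Let $U$ consist of the pairs $(ab,\tau)$ with $\tau=\pm1$, so that $M=D\Delta$. For $w$ and $w'$ uniform on $\{\pm1\}^D$, put
\[
X=\{(ab,\tau):w_a=w_b=1\},\qquad X'=\{(ab,\tau):w'_a=\tau,\ w'_b=\tau\sigma_{ab}\},
\]
and let $\theta=\frac1{16}+\frac1{2\sqrt\Delta}$.

These sets arise from signals in two ways. First, they are determined by the signs of $w_a+w_b-1$ and $\tau w'_a+\tau\sigma_{ab}w'_b-1$, which after rescaling gives dimension $D+1$. Second, we may let $x$ be the unit coordinate vector indexed by the string, and let $v_u$ have entries $\pm\frac12$ recording membership. This gives dimension $2^D$, with $X_{1/2}=X$ and $X'_{1/2}=X'$.

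\medskip\noindent\emph{(Step 1: the whole family.)} In any coupling, let $\tilde w_a=w'_a\mathbf1(w_a=1)$. Then
\[
|X\cap X'|=\frac12\sum_{ab}\mathbf1(w_a=w_b=1)+\frac12\sum_{ab}\sigma_{ab}\tilde w_a\tilde w_b .
\]
The first term has mean $M/16$. The second is at most $\frac12\sqrt\Delta\,\|\tilde w\|^2$, which has mean $M/(4\sqrt\Delta)$. By Lemma \ref{gadget}(ii), the swaps index is at least $1/(36\sqrt\Delta)$ in the first representation, and the money index is at least $1/(72\sqrt\Delta)$ in the second. Both numbers exceed $\eps$.

\medskip\noindent\emph{(Step 2: small subfamilies.)} We claim that every $K\subset U$ with $|K|\leq D\Delta/(4\cdot10^6)$ is feasible. Let $H$ be the graph formed by the edges occurring in $K$, and let $q=\Delta/1000$. Suppose that a nonempty subgraph of $H$, with vertex set $S$, has all degrees above $q$. Then $|S|<2|K|/q\leq D/2000$. By the eigenvalue bound, its average degree is at most
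\[
\Delta|S|/D+2\sqrt\Delta\leq q,
\]
a contradiction. Removing vertices of degree at most $q$ one at a time, we can therefore orient $H$ so that all outdegrees are at most $q$.

We now use the Gaussian rounding of Carlson et al.\ (2021). With independent standard Gaussians $\gamma_a$, define
\[
G_a=\gamma_a+q^{-1/2}\sum_{b:\,a\to b}\sigma_{ab}\gamma_b,\qquad z_a=\sgn G_a .
\]
Each $G_a$ has variance at most $2$. Adjacent vertices have no common neighbor, so $\E G_aG_b=\sigma_{ab}/\sqrt q$ on the edges of $H$. Two centered jointly Gaussian variables with correlation $r$ are both positive with probability $\frac14+\frac{\arcsin r}{2\pi}$, which is at least $\frac14+\frac r7$ for $r\geq0$. Hence, for $(ab,\tau)\in K$,
\[
\Pr(z_a=\tau,\ z_b=\tau\sigma_{ab})\geq\frac14+\frac1{14\sqrt q}\geq\frac14+\frac2{\sqrt\Delta}=4\theta .
\]
Let $w$ be uniform and independent of $z$, and set $w'_a=w_az_a$. Then $w'$ is uniform, and $\Pr((ab,\tau)\in X\cap X')$ is one quarter of the probability just bounded. This proves the claim.

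\medskip\noindent\emph{(Step 3: the number of commodities.)} For (a), take the largest admissible $D$ with $4(D+1)+4\leq n$. For (b), take the largest with $4\cdot2^D+4\leq n$. The assumptions on $n$ ensure that $D=2\Delta$ qualifies. Thus $D\geq cn$ in (a) and $D\geq c\log n$ in (b). As $\Delta\geq c\eps^{-2}$, Step 2 and Lemma \ref{gadget}(i) complete the proof. \qed

\subsubsection*{Proof of Theorem \ref{lower}(c)}

We use a test function argument in the manner of Roth (1954). Fix an even integer $r>8/\delta$, and let $m=r^2+r-1$, $n(\delta)=4m+4$ and $M=\lfloor\eps^{-2}\rfloor$. In this proof, constants may depend on $r$, and $M$ is large.

There are a constant $A\geq20$ and a set $U$ of $M$ unit vectors in $\R^m$ such that:
\begin{enumerate}
\item[(1)] every open half space bounded by a hyperplane through the origin contains at most $(M+A\sqrt M)/2$ of them;
\item[(2)] each is at distance at least $\varrho=cM^{-1/r}$ from the span of any $r-1$ others.
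\end{enumerate}
To see this, draw the vectors independently and uniformly. For large $A$, property (1) has probability above $1/2$, by (F3) and Markov's inequality. A given $r$-tuple violates (2) with probability at most $C\varrho^{m-r+1}=Cc^{r^2}M^{-r}$. So (2) also has probability above $1/2$ when $c$ is small.

Let $X=\{u:u\cdot\gamma>0\}$, where $\gamma$ is standard Gaussian in $\R^m$. Choosing one normalized representative of each sign pattern, and $v_u=u/2$, makes this a signal of dimension $m$. Let $X'$ equal $U$ or $\emptyset$ with equal probabilities, which is a signal of dimension one. Put $\theta=\frac14+\frac{3A}{4\sqrt M}$. By (1), every coupling has $\E|X\cap X'|/M\leq\frac14+\frac A{4\sqrt M}$. Lemma \ref{gadget}(ii) gives $V(P)\geq A/(18\sqrt M)>\eps$.

Since $M^{1-4/r}\geq\eps^{-2+\delta}$ for small $\eps$, it remains to show that every $K$ with $|K|\leq M^{1-4/r}$ is feasible. Let $\Omega=\varrho^{-1}\log M$, and define
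\[
a_u=\sgn(u\cdot\gamma),\qquad b_u=\sin(\Omega\,u\cdot\gamma).
\]
Integration by parts gives $\E a_ub_u=(\sqrt{2/\pi}+o(1))/\Omega\geq1/(2\Omega)$. Next, let $H$ be bounded by one in absolute value and depend only on $v\cdot\gamma$ for at most $r-1$ vectors $v\in U\setminus\{u\}$. Integrating over the component of $\gamma$ orthogonal to these vectors and using (2), we get
\begin{equation}\label{osc}
|\E b_uH|\leq\exp(-\Omega^2\varrho^2/2)=\exp(-\tfrac12\log^2M).
\end{equation}
This is smaller than any fixed power of $1/M$.

Let $\lambda$ be a probability vector on $K$, with Euclidean norm $\|\lambda\|\geq|K|^{-1/2}$. Set $S=\sum\lambda_ua_u$ and $T=\sum\lambda_ub_u$. By (\ref{osc}), $\E ST\geq\|\lambda\|^2/(3\Omega)$. In the expansion of $\E T^r$, the terms in which some index occurs exactly once contribute at most the right side of (\ref{osc}) in total. The others contribute at most $C\|\lambda\|^r$, because $\sum_u\lambda_u^s\leq\|\lambda\|^s$ for $s\geq2$. Hence $\E T^r\leq C\|\lambda\|^r$. As $|S|\leq1$, H\"older's inequality yields
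\[
(\E|S|)^{1-1/r}\geq\frac{\E ST}{(\E T^r)^{1/r}}\geq\frac{c\|\lambda\|}{\Omega}\geq\frac{cM^{-1/2+1/r}}{\log M}.
\]
Since $(\frac12-\frac1r)\frac r{r-1}<\frac12$, it follows that $\E|S|\geq3A/\sqrt M$ for large $M$, uniformly in $K$ and $\lambda$.

The odd functions of the sign vector $(a_u)_{u\in U}$ with values in $[-1,1]$ form a compact convex set, which contains $\sgn S$ for every $\lambda$. By the minimax theorem, one such function $h$ satisfies $\E ha_u\geq3A/\sqrt M$ for all $u\in K$. Given $\gamma$, let $X'=U$ with probability $(1+h)/2$. This is a coupling because $\E h=0$. For $u\in K$, it gives $\Pr(u\in X\cap X')=(1+\E ha_u)/4\geq\theta$. \qed

\subsubsection*{Proof of Theorem \ref{test}}

(a) Condition on $\hat g$. By Lemma \ref{width} and (F1), $Y$ can be partitioned into $N_0\leq\exp(Cd\eps^{-2})$ cells, in each of which the vectors $(e_l(y))_l$ have $L_2(\hat g)$-diameter at most $\eps/2$. On each sampled budget, the expected total variation distance between the true and empirical cell frequencies is at most $\sqrt{N_0/N}$. This is at most $\eps/2$ when the constant in $N$ is large enough.

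Couple $P_j$ and $\hat P_j$ so that the two bundles share a cell with the largest possible probability. These couplings carry a population for either system to a population for the other. By (\ref{lip}), $\E|V_{\hat g}(\hat P)-V_{\hat g}(P)|\leq\eps$. Theorem \ref{sample} now gives the error bound.

For the linear program, we use a version with costs of the network of Fiorini (2004) and Chang, Saito and Zhu (2026). The nodes are the subsets $\cJ$ of the sampled family. For each $j\in\cJ$ and each $y$ in the support of $\hat P_j$, there is an arc from $\cJ$ to $\cJ\setminus\{j\}$, with label $(j,y)$ and cost $\hat g_j\sum_{l\in\cJ}\hat g_le_l(y)$. A path from the full family to $\emptyset$ specifies a consumer and an order, and its cost is her loss under that order. Minimize the cost of a unit flow, subject to the total flow with label $(j,y)$ being $\hat P_j(\{y\})$. Since flows decompose into paths, the value is $V_{\hat g}(\hat P)$.

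(b) We use a birthday argument, as is usual in distribution testing. Let $r$ be the largest odd integer strictly below $(3600\eps)^{-2}$, and let $q=\lfloor(n-4)/(4r)\rfloor$. For small $\eps_0$, the integer $r$ is large and $q\geq\sqrt n\geq16$. Put $m=qr$, $U=\{\pm\frac12\}^m$, $v_u=v'_u=u$ and $\theta=\frac12$. Divide the coordinates into $r$ groups of size $q$. Let $x$ have one nonzero entry $\pm1/r$ in each group, with all positions and signs independent and uniform. Let $x'$ have the same law. The coupling $x=x'$ makes $U$ feasible, so Lemma \ref{gadget} gives a rationalizable system $P^0$.

Define a random system $P^1$ on the same budgets. For each signal, draw a list of $H=\lceil q^{r/10}\rceil$ independent copies of $x$, and let the signal be a uniformly chosen entry of its list. Two entries of different lists share more than $r/2$ positions with probability at most $2^rq^{-r/2}\leq q^{-r/4}$. So, with probability at least $1-4q^{-r/20}$, there is no such pair.

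On this event, fix entries $x$ and $x'$ of the two lists, and let $u$ be uniform on $U$. Then $2\sqrt r\,u\cdot x$ and $2\sqrt r\,u\cdot x'$ are normalized sums of $r$ independent signs, with correlation at most $1/2$. Two standard Gaussians with such a correlation both exceed $-1/20$ with probability at most $1/3+1/25$. Put $\omega=1/(40\sqrt r)$. By the bivariate central limit theorem, $|X_\omega\cap X'_\omega|\leq2M/5$ for large $r$, uniformly in these entries. Lemma \ref{gadget}(ii) gives $V(P^1)\geq1/(3600\sqrt r)>\eps$.

Now run a test with at most $q^{r/30}$ households on $P^1$, generating each list entry when it is first used. Until some entry is used twice, the observations can be coupled to agree with those from $P^0$, however the budgets are selected. A repetition has probability at most $q^{r/15}/H\leq q^{-r/30}$. If the test rejects $P^0$ with probability at most $1/3$, then it rejects $P^1$ with probability at most $1/3+q^{-r/30}$. Its other error bound requires a probability of at least $\frac23(1-4q^{-r/20})$, which is impossible for large $r$. Finally, $q^{r/30}\geq n^{r/60}\geq n^{c\eps^{-2}}$. \qed

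\section{Conclusion}

We have shown that a failure of random utility of a given size, measured per pair of budgets, is visible in a subfamily whose size does not depend on the total number of budgets. For small $\eps$ and large $n$, and up to powers of $\log(1/\eps)$, the required size is $n\eps^{-2}$ when comparisons are counted. It is $\eps^{-2}\log n$ when they are valued in money and price variation is bounded. Thus the program of Koida and Shirai, to read rationality from subfamilies of budgets, can be carried out approximately once their inequalities are extended.

Several questions remain. We do not know whether the logarithmic factor can be removed. For a fixed small number of commodities, such as three, we have not determined the exact power of $\eps$. It would also be useful to combine the sampling of budgets with the bootstrap procedure of KS, since our sample sizes guard against the worst case.

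\section*{Appendix}
\subsection*{Proof of Lemma \ref{key}}

We may discard budgets with $g_j=0$. Let $L=1+\lceil\log_2\sqrt{k/d}\rceil$ and $Q=2^{L-1}\geq\sqrt{k/d}$.

\medskip\noindent\emph{(Step 1: replacing orders by ranks.)} A \emph{label} is a triple $z=(j,y,r)$ with $y\in Y_j$ and $r\in\{0,\dots,Q-1\}$. Let $Z_j$ be the set of labels of budget $j$, and $Z=\bigcup_jZ_j$. For a probability vector $\mu$ on $Z$, define
\[
F(\mu)=\sum_{z,z'}\mu(z)\mu(z')\,e_{j'}(y)\mathbf1(r\geq r')+\sum_z\mu(z)f_j(y),
\]
where $z=(j,y,r)$ and $z'=(j',y',r')$. For any weights $w$, let $\tilde m_w$ be the minimum of $F$ subject to $\mu(Z_j)=w_j$ for all $j$. We claim that
\begin{equation}\label{ranks}
m_w(f)\leq\tilde m_w\leq m_w(f)+1/Q .
\end{equation}
The terms with $j=j'$ vanish, so $F$ is affine in the restriction of $\mu$ to each $Z_j$. Its minimum is therefore attained with one label per budget. Ordering the budgets by rank, with ties broken arbitrarily, gives the first inequality.

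For the second, take a consumer and an order attaining $m_w(f)$. Give each budget of positive weight the rank $r_j=\lfloor Q\sum_{l:\,j\rhd l}w_l\rfloor$. The only additional terms come from pairs with $l\rhd j$ and $r_l=r_j$. For each $l$, such budgets $j$ have total weight below $1/Q$. This proves (\ref{ranks}).

\medskip\noindent\emph{(Step 2: passing from the sample to all budgets.)} We replace the sampled labels by best responses, a small fraction at a time. This is a fractional variant of the greedy hybrid argument of Mathieu and Schudy (2008). Let
\[
h_\mu(j)=\min_{z\in Z_j}\nabla F(\mu)(z)\in[0,3].
\]
Let $\mathcal M(w)$ be the set of probability vectors on $Z$ with $\mu(Z_j)\leq w_j$ for all $j$, and put
\[
\Gamma=\sup_{\mu\in\mathcal M(g+\hat g)}\Big|\sum_j(g_j-\hat g_j)h_\mu(j)\Big| .
\]
Let $\mu_0$ attain $\tilde m_{\hat g}$, and fix an integer $T$. Given $\mu_t$, let $\nu_t$ put mass $g_j$ on a label attaining $h_{\mu_t}(j)$, for each $j$. Set $\mu_{t+1}=\mu_t+(\nu_t-\mu_0)/T$. For $t\leq T$,
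\[
\mu_t=(1-t/T)\mu_0+T^{-1}\sum_{s<t}\nu_s\in\mathcal M(g+\hat g).
\]
Moreover,
\[
\nabla F(\mu_t)\cdot(\nu_t-\mu_0)\leq\sum_j(g_j-\hat g_j)h_{\mu_t}(j)\leq\Gamma .
\]
As $F$ is quadratic with coefficients in $[0,1]$, it follows that $F(\mu_{t+1})-F(\mu_t)\leq\Gamma/T+4/T^2$. The final vector has $\mu_T(Z_j)=g_j$. Summing over $t$, letting $T\to\infty$ and using (\ref{ranks}), we obtain
\begin{equation}\label{greedy}
m_g(f)-m_{\hat g}(f)\leq\Gamma+1/Q .
\end{equation}

\medskip\noindent\emph{(Step 3: symmetrization.)} Let $j_1,\dots,j_k$ be the sample. Let $j'_1,\dots,j'_k$ be an independent copy with empirical distribution $\hat g'$, and put $\rho=(g+\hat g+\hat g')/3$. Since $\E\hat g'=g$ and $\mathcal M(g+\hat g)\subset\mathcal M(3\rho)$, Jensen's inequality gives
\[
\E\Gamma\leq\E\sup_{\mu\in\mathcal M(3\rho)}\Big|\frac1k\sum_i\big(h_\mu(j'_i)-h_\mu(j_i)\big)\Big| .
\]
The set $\mathcal M(3\rho)$ depends on the samples, but it is unchanged when $j_i$ and $j'_i$ are exchanged. Hence, with independent random signs $\sigma_i$,
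\begin{equation}\label{sym}
\E\Gamma\leq2\,\E\sup_{\mu\in\mathcal M(3\rho)}\Big|\frac1k\sum_i\sigma_ih_\mu(j_i)\Big| .
\end{equation}
From now on, we condition on both samples.

\medskip\noindent\emph{(Step 4: covering the functions $h_\mu$.)} Consider the dyadic subintervals of $\{0,\dots,Q-1\}$. Each rank $r'$ lies in $L$ of them; let $\beta_{r'}$ be the indicator vector of these intervals. Each segment $\{0,\dots,r\}$ is a disjoint union of at most $L$ of them; let $\alpha_r$ be the indicator vector of those. Then $\alpha_r\cdot\beta_{r'}=\mathbf1(r\geq r')$, and both vectors have norm at most $\sqrt L$. Define vectors with one block for each budget $l$ by
\[
\varphi(z)_l=\sqrt{\rho_l}\,e_l(y)\,\alpha_r,\qquad
\psi(\mu)_l=\rho_l^{-1/2}\sum_{z'\in Z_l}\mu(z')\beta_{r'},
\]
and let $\varphi(\mu)=\sum_z\mu(z)\varphi(z)$. For $\mu\in\mathcal M(3\rho)$, we have $\|\psi(\mu)\|^2\leq L\sum_l\mu(Z_l)^2/\rho_l\leq3L$. Differentiating $F$ gives
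\[
\nabla F(\mu)(z)=f_j(y)+\varphi(z)\cdot\psi(\mu)+\rho_j^{-1/2}\,\varphi(\mu)_j\cdot\beta_r .
\]
With $A=\{\varphi(z):z\in Z\}$, this implies
\begin{equation}\label{metric}
\|h_\mu-h_\nu\|_{L_2(\rho)}\leq\|\psi(\mu)-\psi(\nu)\|_A+\sqrt L\,\|\varphi(\mu)-\varphi(\nu)\| .
\end{equation}

For a fixed rank $r$, the maximum of $|\gamma\cdot\varphi(z)|$ over labels of that rank has mean at most $C\sqrt{Ld}$, by Lemma \ref{width}. It is also a $\sqrt L$-Lipschitz function of $\gamma$. Gaussian concentration, applied to the maximum over the $Q$ ranks, gives
\[
W=\E\|\gamma\|_A\leq C\sqrt{Ld}+\sqrt{2L\log Q}\leq CL\sqrt d .
\]
The vectors $\psi(\mu)$ lie in a Euclidean ball of radius $\sqrt{3L}$, and the vectors $\varphi(\mu)$ lie in the convex hull of $A$. Apply the two parts of (F1) to the two terms of (\ref{metric}). This shows that $\{h_\mu:\mu\in\mathcal M(3\rho)\}$ can be covered by
\[
\exp(CLW^2/t^2)\leq\exp(CL^3d/t^2)
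\]
balls of radius $t$ in $L_2(\rho)$. Since $\hat g\leq3\rho$, the same bound holds in $L_2(\hat g)$, with a larger constant.

\medskip\noindent\emph{(Step 5: conclusion.)} Apply (F2) to the vectors $k^{-1/2}(h_\mu(j_i))_{i\leq k}$, with $t_0=\sqrt{d/k}$ and $t_1=3$. By (\ref{sym}),
\[
\E\Gamma\leq C\Big(t_0+\sqrt{L^3d/k}\,\log(3/t_0)\Big)\leq CL^{5/2}\sqrt{d/k}.
\]
Together with (\ref{greedy}), this gives
\[
\E\big(m_g(f)-m_{\hat g}(f)\big)_+\leq C\sqrt{d/k}\,\big(1+\log(k/d)\big)^{5/2}.
\]
If $C_0$ is a sufficiently large absolute constant, the right side is at most $\eps/2$ whenever $k/d\geq C_0\eps^{-2}\log^5(3/\eps)$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Alon, N., W. Fernandez de la Vega, R. Kannan and M. Karpinski (2003): Random sampling and approximation of MAX-CSPs. \emph{Journal of Computer and System Sciences} 67.
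\item Apesteguia, J. and M. A. Ballester (2015): A measure of rationality and welfare. \emph{Journal of Political Economy} 123.
\item Barak, B., M. Hardt, T. Holenstein and D. Steurer (2011): Subsampling mathematical relaxations and average-case complexity. \emph{SODA}; arXiv:0911.5526.
\item Bei, X. and W. Wu (2026): The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
\item Bender, I. and R. Krauthgamer (2026): Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\item Carenini, G. and C. Seth (2026): Testing implies distance estimation with polynomial loss. arXiv:2611.04276.
\item Carlson, C., A. Kolla, R. Li, N. Mani, B. Sudakov and L. Trevisan (2021): Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. \emph{SIAM Journal on Discrete Mathematics} 35.
\item Chang, H., K. Saito and M. Zhu (2026): Random utility models in the consumption-budget setting: vertex and network-flow characterizations. arXiv:2611.17692.
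\item Cussens, J. (2011): Bayesian network learning with cutting planes. \emph{UAI}.
\item Dean, M. and D. Martin (2016): Measuring rationality with the minimum cost of revealed preference violations. \emph{Review of Economics and Statistics} 98.
\item Fiorini, S. (2004): A short proof of a theorem of Falmagne. \emph{Journal of Mathematical Psychology} 48.
\item Fox, J., P. Keevash and B. Sudakov (2010): Directed graphs without short cycles. \emph{Combinatorics, Probability and Computing} 19; arXiv:0809.4690.
\item Goldreich, O., S. Goldwasser and D. Ron (1998): Property testing and its connection to learning and approximation. \emph{Journal of the ACM} 45.
\item He, S. (2026): Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.
\item Hoderlein, S. and J. Stoye (2015): Testing stochastic rationality and predicting stochastic demand: the case of two goods. \emph{Economic Theory Bulletin} 3.
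\item Jaakkola, T., D. Sontag, A. Globerson and M. Meila (2010): Learning Bayesian network structure using LP relaxations. \emph{AISTATS}.
\item Kitamura, Y. and J. Stoye (2018): Nonparametric analysis of random utility models. \emph{Econometrica} 86.
\item Koida, N. and K. Shirai (2024): A dual approach to nonparametric characterization for random utility models. arXiv:2403.04328.
\item Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}. Springer.
\item Marcus, A. W., D. A. Spielman and N. Srivastava (2015): Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics} 182.
\item Mathieu, C. and W. Schudy (2008): Yet another algorithm for dense max cut: go greedy. \emph{SODA}.
\item McFadden, D. and M. K. Richter (1990): Stochastic rationality and revealed stochastic preference. In \emph{Preferences, Uncertainty, and Optimality}. Westview Press.
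\item Roth, K. F. (1954): On irregularities of distribution. \emph{Mathematika} 1.
\item Shafer, W. J. (1977): Revealed preference cycles and the Slutsky matrix. \emph{Journal of Economic Theory} 16.
\item Smeulders, B., L. Cherchye and B. De Rock (2021): Nonparametric analysis of random utility models: computational tools for statistical testing. \emph{Econometrica} 89.
\item Vershynin, R. (2018): \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
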